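\documentclass[letterpaper,10pt]{article}
\usepackage[left=3.5cm,right=4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Xf}{\mathbb{X}_f}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\OCPT}{\mathrm{OCP}_T}

\title{\LARGE\bf A Short Feasibility and Convergence Proof for\\
Model Predictive Control of the SEIR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Sauerteig et al.\ on model predictive control (MPC) of the SEIR model with an infection cap and a terminal constraint.
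The result concerns admissible initial states whose infected fraction is either zero or at least a fixed $\varepsilon>0$.
One prediction horizon makes the scheme initially and recursively feasible for all of them, and the closed loop respects the cap and converges to a disease-free equilibrium.
To reach the terminal set, we follow any safe control until the infected fraction has dropped to a small level, and then hold it there.
A single integral estimate bounds the duration of this manoeuvre and also gives convergence.
The resulting horizon is explicit, and two auxiliary assumptions of the original proof are not needed.
\end{abstract}

\section{Introduction}
Contact restrictions and quarantine are costly, but they may be the only way to keep an epidemic within the capacity of a health system.
Trade-offs of this kind have long been studied by optimal control, see the survey~\cite{SM17}.
Model predictive control (MPC) turns such problems into feedback laws.
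It has been used for COVID-19~\cite{Koe21} and, with guarantees of recursive feasibility, for network models~\cite{Tal26} and age-structured vaccination~\cite{Son26}.

A cap on infections can be maintained only from the \emph{admissible set}, which is described in~\cite{ELS21} for the SIR and SEIR models.
For the SIR model, the papers~\cite{MSW22,AFG22,FG23} study a strategy that holds the infectious fraction at the cap until herd immunity is reached.
Its duration is discussed in~\cite[Remark~4.2]{FG23}.

For the SEIR model, Sauerteig, Esterhuizen, Wilson, Ritschel, Worthmann, and Streif~\cite{Sau21} designed an MPC scheme with a terminal set in which no intervention is needed.
Their main result~\cite[Proposition~1]{Sau21} provides one horizon that works for all admissible states whose exposed and infectious fractions $E$ and $I$ are at least a given $\varepsilon_0>0$.
Their proof treats the terminal set through the eigenvalues of a linear comparison system and reaches it in three phases: steer $I$ to half the cap, freeze $E+I$, and then freeze $E$ and $I$ separately.
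It assumes a positive lower bound on $I/(E+I)$ along trajectories and an inequality between the control bounds.
Four of these authors later considered MPC without terminal conditions~\cite{ESSW24}.
That paper concerns a different scheme; its text was not available to us, and we make no comparison with its proofs.

In this paper, we prove the result of~\cite{Sau21} without the two auxiliary assumptions.
We keep a lower bound on the initial infections, but need it only for the sum $E+I$.
Two ingredients are taken from~\cite{Sau21} and derived again below: freezing $E+I$, as in the middle phase above, and integrating the compartment equations, which serves there to bound the cost.
Our contribution is to freeze $E+I$ at the moment it is about to fall below a \emph{small} level~$c$.
From then on, $E+I\leq c$ implies both the cap and the terminal bounds on $E$ and $I$, so the two compartments never have to be steered separately.
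Until the terminal set is reached we have $E+I\geq c$, so the bound on $\int(E+I)\,\dee t$ becomes a bound on the time.

Section~\ref{sec:model} contains the model and two elementary properties of its trajectories.
Section~\ref{sec:mpc} recalls the MPC scheme and proves the main result (Proposition~\ref{prop:main}).
Section~\ref{sec:example} evaluates the horizon in an example.
Throughout, relations involving time derivatives hold almost everywhere.

\section{The SEIR model}\label{sec:model}
The model and the sets in this section are those of~\cite{Sau21}.

\subsection{Dynamics and constraints}
The state $x=(S,E,I)^\top$ collects the susceptible, exposed, and infectious fractions of the population and obeys
\begin{equation}\label{eq:seir}
	\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I
\end{equation}
with a constant $\eta>0$.
The contact rate $\beta$ and the removal rate $\gamma$ form the control $u=(\beta,\gamma)^\top$.
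We write $\U$ for the set of measurable functions from $[0,\infty)$ to
\[
	U:=[\beta_{\min},\beta_\nom]\times[\gamma_\nom,\gamma_{\max}]\subset(0,\infty)^2,
\]
and $x(\cdot\,;x_0,u)$ for the solution starting at $x_0=(S_0,E_0,I_0)^\top$.
For any nonnegative, locally bounded rates, solutions starting in
\[
	\Pi:=\{x\in[0,1]^3 \mid S+E+I\leq 1\}
\]
stay there and hence exist for all time.
Indeed, $S$ keeps its sign, $(E,I)$ solves a linear system with nonnegative off-diagonal coefficients, and $S+E+I$ does not increase.
Given a cap $I_{\max}\in(0,1)$, the state is required to remain in
\[
	G_\Pi:=\{x\in\Pi\mid I\leq I_{\max}\}.
\]
We denote the herd immunity threshold by $\bar S:=\gamma_\nom/\beta_\nom$ and the infected fraction by $y:=E+I$.
By~\eqref{eq:seir},
\begin{equation}\label{eq:y}
	\dot y=(\beta S-\gamma)I.
\end{equation}

\subsection{Admissible set and terminal set}
\begin{definition}
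The \emph{admissible set}, the set of \emph{disease-free equilibria}, and the \emph{terminal set} are
\begin{align*}
	\A&:=\{x_0\in G_\Pi\mid \exists\,u\in\U\ \forall\,t\geq0:\ x(t;x_0,u)\in G_\Pi\},\\
	\Eq&:=\{x\in\Pi\mid E=I=0\},\\
	\Xf&:=\{x\in\Pi\mid S\leq\bar S,\ E\leq\tfrac{\gamma_\nom}{\eta}I_{\max},\ I\leq I_{\max}\}\cup\Eq.
\end{align*}
\end{definition}

The first lemma reflects that everybody is infected at most once.
Its argument is classical, compare~\cite{Het89}, \cite[Lemmas~1 and~3]{Sau21}, and~\cite[Proposition~2.4]{FG23}.

\begin{lemma}\label{lem:integral}
For all $x_0\in\Pi$ and $u\in\U$,
\begin{equation}\label{eq:integral}
	\int_0^\infty y(t)\,\dee t\;\leq\;C:=\frac1\eta+\frac1{\gamma_\nom},
\end{equation}
and $x(t;x_0,u)$ converges to a point of $\Eq$ as $t\to\infty$.
\end{lemma}
\begin{proof}
The functions $S$, $S+E$, and $S+E+I$ take values in $[0,1]$ and have the derivatives $-\beta SI$, $-\eta E$, and $-\gamma I$.
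Integrating the last two gives $\eta\int_0^\infty E\,\dee t\leq1$ and $\gamma_\nom\int_0^\infty I\,\dee t\leq1$, and hence~\eqref{eq:integral}.
All three functions are monotone, so $x(t)$ converges.
By~\eqref{eq:integral}, the limit of $y$ is zero.
\end{proof}

For the terminal set we use a weighted maximum as a Lyapunov function, a standard device for monotone systems~\cite{RRD13}.

\begin{lemma}\label{lem:invariant}
If $x_0\in\Xf$, then $x(t;x_0,u)\in\Xf$ for all $t\geq0$ and all $u\in\U$.
\end{lemma}
\begin{proof}
Points of $\Eq$ do not move.
For the other points of $\Xf$ we have $S(t)\leq S_0\leq\bar S$, so $\beta S\leq\gamma_\nom\leq\gamma$ and
\[
	\dot E\leq\gamma_\nom I-\eta E,\qquad \dot I\leq\eta E-\gamma_\nom I.
\]
Thus, an entry that attains the maximum in $m:=\max\{\eta E,\gamma_\nom I\}$ has a nonpositive derivative.
The function $m$ is Lipschitz, and almost everywhere $\dot m$ is the derivative of such an entry.
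Hence, $m(t)\leq m(0)\leq\gamma_\nom I_{\max}$, which gives the required bounds on $E$ and $I$.
\end{proof}

\section{MPC with terminal conditions}\label{sec:mpc}

\subsection{MPC formulation}
For a horizon $T>0$, let $\U_T^{\Xf}(x_0)$ consist of those $u\in\U$ whose trajectory from $x_0$ stays in $G_\Pi$ on $[0,T]$ and lies in $\Xf$ at time $T$.
The scheme of~\cite{Sau21}, recalled in Algorithm~\ref{alg:mpc}, is based on the problem
\[
	\OCPT:\quad\inf_{u\in\U_T^{\Xf}(x_0)}\ \int_0^T\bigl(E^2+I^2+\|u-u_\nom\|_2^2\bigr)\,\dee t+J_f(x(T;x_0,u)).
\]
Here, $u_\nom:=(\beta_\nom,\gamma_\nom)^\top$, and $J_f(\hat x)$ is the integral of $E^2+I^2$ over $[0,\infty)$ along $x(\cdot\,;\hat x,u_\nom)$.
Since $E^2+I^2\leq y$, all costs are finite by~\eqref{eq:integral}.
We call $\OCPT$ \emph{feasible} at $x_0$ if $\U_T^{\Xf}(x_0)\neq\emptyset$.

\begin{algorithm}[h]
	\caption{The MPC scheme of~\cite{Sau21}}\label{alg:mpc}
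	\textbf{Input}: sampling time $\delta>0$, horizon $T=N\delta$ with $N\in\mathbb{N}$, state $\hat x=x_0\in\A$.
	\begin{enumerate}
		\item Solve $\OCPT$ at $\hat x$ to obtain $u^\star\in\U_T^{\Xf}(\hat x)$.
		\item Apply $u^\star$ for $\delta$ units of time.
		\item Replace $\hat x$ by $x(\delta;\hat x,u^\star)$ and repeat.
	\end{enumerate}
\end{algorithm}

As in~\cite{Sau21}, step~1 presupposes that a feasible problem has a minimiser.
Optimality plays no role below: our proof applies whichever element of $\U_T^{\Xf}(\hat x)$ this step returns.

\subsection{Initial feasibility}
Fix $\varepsilon>0$ and put
\[
	\A_\varepsilon:=\{x_0\in\A\mid E_0+I_0\geq\varepsilon\}\cup\Eq,
	\qquad
	c:=\min\bigl\{\varepsilon,\ I_{\max},\ \tfrac{\gamma_\nom}{\eta}I_{\max}\bigr\}.
\]
By this choice, a state in $\Pi$ with $y\leq c$ satisfies the cap, and it belongs to $\Xf$ if also $S\leq\bar S$.

\begin{lemma}\label{lem:reach}
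If $T>C/c$, then $\OCPT$ is feasible at every $x_0\in\A_\varepsilon$.
\end{lemma}
\begin{proof}
For $x_0\in\Eq$ any control will do, so let $y(0)\geq\varepsilon\geq c$.
Since $x_0\in\A$, some control maintains the cap for all time.
Follow it until
\[
	\tau:=\inf\{t\geq0\mid y(t)<c\},
\]
which is finite by~\eqref{eq:integral}.
Then $y\geq c$ on $[0,\tau]$ and $y(\tau)=c$.
Moreover, $\beta_{\min}S(\tau)\leq\gamma_{\max}$, for otherwise~\eqref{eq:y} would give $\dot y\geq0$ just after $\tau$, contrary to the definition of $\tau$.

From time $\tau$ on, use the feedback
\begin{equation}\label{eq:feedback}
	\sigma:=\max\{S,\bar S\},\qquad
	\gamma:=\max\{\gamma_\nom,\beta_{\min}\sigma\},\qquad
	\beta:=\gamma/\sigma.
\end{equation}
It is positive and Lipschitz in $S$, so the solution exists for all $t\geq\tau$ and $S$ does not increase.
Therefore, $\gamma_\nom/\beta_\nom\leq\sigma\leq\gamma_{\max}/\beta_{\min}$, which gives $(\beta,\gamma)^\top\in U$.
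So the two pieces together define a control in $\U$.
For $t\geq\tau$, equation~\eqref{eq:y} reads
\[
	\dot y=\beta(S-\sigma)I\leq0,\qquad\text{with equality while }S\geq\bar S.
\]
In particular, $y\leq c$ after $\tau$, and the cap holds for all time.

If $T\leq\tau$ or $S(T)\geq\bar S$, then $y\geq c$ on all of $[0,T]$, and~\eqref{eq:integral} yields the contradiction $cT\leq C$.
Hence, $y(T)\leq c$ and $S(T)<\bar S$, so $x(T)\in\Xf$.
\end{proof}

The main result now follows by the usual shift argument, see~\cite{GP17} and~\cite[Remark~3]{Sau21}.

\begin{proposition}\label{prop:main}
Let $\varepsilon>0$, $\delta>0$, and $N\in\mathbb{N}$ satisfy
\begin{equation}\label{eq:horizon}
	T=N\delta\;>\;\frac{1/\eta+1/\gamma_\nom}{\min\{\varepsilon,\ I_{\max},\ \gamma_\nom I_{\max}/\eta\}}.
\end{equation}
Then, for every $x_0\in\A_\varepsilon$, the problem $\OCPT$ is feasible in the first and in every later iteration of Algorithm~\ref{alg:mpc}.
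The closed-loop trajectory satisfies $I(t)\leq I_{\max}$ for all $t\geq0$ and converges to a point of $\Eq$.
\end{proposition}
\begin{proof}
The first problem is feasible by Lemma~\ref{lem:reach}.
If $u^\star\in\U_T^{\Xf}(\hat x)$, then its trajectory stays in $\Xf\subseteq G_\Pi$ after time $T$ by Lemma~\ref{lem:invariant}.
Hence, $u^\star(\cdot+\delta)\in\U_T^{\Xf}(x(\delta;\hat x,u^\star))$, and the next problem is feasible as well.
Each applied piece respects the cap because $\delta\leq T$.
Together, these pieces form a control in $\U$, so Lemma~\ref{lem:integral} gives the convergence.
\end{proof}

\begin{remark}
Proposition~1 of~\cite{Sau21} asserts these conclusions, for some finite $T$, on the set $\A'$ of admissible states with $\min\{E_0,I_0\}\geq\varepsilon_0$ (a condition imposed there when $E_0+I_0>0$).
Since $\A'\subseteq\A_{2\varepsilon_0}$, it follows by taking $\varepsilon=2\varepsilon_0$.
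The other two conditions in~\cite[Assumption~1]{Sau21}, namely $I/(E+I)\geq K>0$ for all time and $\beta_{\min}\leq\gamma_{\max}$, have not been used.
\end{remark}

\section{Numerical example}\label{sec:example}
The case study in~\cite{Sau21} has $\beta_{\min}=0.22$, $\beta_\nom=0.44$, $\gamma_\nom=1/6.5$, $\gamma_{\max}=0.5$, $\eta=1/4.6$, $I_{\max}=0.05$, and $\delta=1$.
For $\varepsilon=0.036$ we get $C=11.1$, $c=0.23/6.5$, and $C/c\approx313.7$.
A horizon of $314$ days therefore suffices for all admissible states with $E_0+I_0\geq0.036$.
We do not claim that~\eqref{eq:horizon} is sharp; the simulation in~\cite{Sau21} uses $25$ days for one particular initial state.

In this example, no single horizon works on all of $\A$, as suggested by~\cite[Figure~3]{Sau21}.
To see this, fix $T>0$ and $S_0\in(\bar S,1)$, and let $0<y(0)\leq\min\{I_{\max},1-S_0\}$.
Then $x_0\in\A$, because $y$ does not increase under $u\equiv(\beta_{\min},\gamma_{\max})^\top$.
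For every control, \eqref{eq:y} gives $-\gamma_{\max}y\leq\dot y\leq\beta_\nom y$, and $\dot S\geq-\beta_\nom y$.
Hence, $y(T)>0$ and $S(T)\geq S_0-y(0)\,\mathrm{e}^{\beta_\nom T}$.
If $y(0)$ is small enough, then $S(T)>\bar S$ and $x(T)\notin\Xf$ for every control.

\section{Conclusions}
For admissible states with an infected fraction of at least $\varepsilon$, we obtained feasibility and convergence of the MPC scheme of~\cite{Sau21} from an integral bound, the invariance of the terminal set, and a control with one switch to an explicit feedback.
The horizon~\eqref{eq:horizon} depends only on $\eta$, $\gamma_\nom$, $I_{\max}$, and $\varepsilon$, and the conclusions remain valid for feasible but suboptimal solutions of $\OCPT$.
The integral bound relies on the absence of any inflow into the susceptible compartment, so models with waning immunity or births are not covered.

\end{document}
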